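\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Recovery guarantees for multifrequency chirp radar\\ with a saturated amplifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chirp modulated by a few random tones allows a radar to estimate $K$ targets among $N$ delay bins from uniform sub-Nyquist samples. Its envelope fluctuates, and the existing recovery guarantees assume linear amplification. We ask what happens when the amplifier saturates, and show that the intermodulation products can take the place of almost all the tones. With a hard limiter and a sufficiently long pulse, $O(\log^3N)$ tones and $O(K\log K\log N)$ samples suffice for $\ell_1$ minimization to recover any fixed scene stably, however its targets are clustered. For any bounded nonconstant amplifier characteristic and any $\epsilon>0$, $O(K^\epsilon\log^3N)$ tones and $O(K\log N)$ samples suffice. The same numbers of tones give uniform recovery from $K$ times as many samples, without the long pulse. No linear transmitter has these properties. For an undersampled extended target of $K$ adjacent bins, the noise gain of every linear design with $N_c$ tones is exponential in $K/N_c$, up to a polynomial factor. After hard limiting it is of order exactly $1+\log K/\log N_c$, once $N_c$ is at least of order $\log^4N$.
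\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, linear frequency modulated waveform, hard limiter, intermodulation, structured measurement matrix, radar.
\end{IEEEkeywords}

\section{Introduction}
A stretch processor mixes the echo of a linear frequency modulated (LFM) pulse with a reference chirp and samples the result at a low rate. A chirp of bandwidth $\beta$ yields $M=\beta t_u$ samples for a delay interval of length $t_u$. Compressive illumination \cite{Ertin} seeks the resolution of a larger bandwidth $B$, that is $N=Bt_u$ delay bins, from the same receiver. It multiplies the chirp by a sum of $N_c$ tones placed at random in $[0,B]$. Sugavanam and Ertin \cite{SE} showed that a random scene of $K$ targets can then be recovered when $M$ is of order $K\log^2N$ and $N_c$ is a fixed fraction of $N$.

One objection raised in \cite{SE} against noise waveforms is that their fluctuating envelope suits radar power amplifiers poorly. A sum of many tones fluctuates as well. It is therefore natural to ask what becomes of the recovery guarantees when the multifrequency chirp itself drives the amplifier into saturation.

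The question has a special form for this waveform. All the tones share one chirp of constant modulus, so a memoryless amplifier acts on the sum of tones alone. Its output is again a multifrequency chirp with the same chirp rate, and the receiver needs no change. The output tones are the intermodulation products $f_1+f_2-f_3$, $f_1+f_2+f_3-f_4-f_5$, and so on. They are far more numerous than the input tones, but they are weak, and they are all determined by the same few random parameters. It is not evident that they can do the work of independent tones.

We prove that they can. Using the products of order greater than $2r$, we show that $O(K^{2/r}\log^3N)$ input tones suffice for stable recovery of $K$ targets. For a hard limiter the price is a factor $r$ in the number of samples and in the noise power. Taking $r$ of order $\log K$ gives a waveform of constant envelope generated by $O(\log^3N)$ tones. We also prove two converses: the factor $r$ in the noise power is of the correct order, and a linear transmitter may need exponentially more tones.

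\subsection*{Notation and Preliminaries}
We write $e(t)=\exp(2\pi jt)$ and $[N]=\{0,\dots,N-1\}$, and assume $N\ge3$ and $M\le N$. For $S\subset[N]$, $\bPi_S$ is the coordinate projection onto $S$, $\mbf x_S=\bPi_S\mbf x$, and $\A_S$ consists of the columns of $\A$ indexed by $S$. The operator and Frobenius norms are $\norm{\cdot}_{op}$ and $\norm{\cdot}_F$. The largest $\ell_2$ norm and $\ell_1$ norm of a row are $\norm{\cdot}_{2\to\infty}$ and $\norm{\cdot}_{\infty\to\infty}$. Throughout, $\zeta\sim\mathcal{CN}(0,1)$. Functions on $\C$ are measurable, $\norm f_2^2=\E\abs{f(\zeta)}^2$, and $\int\abs f$ is the integral with respect to planar Lebesgue measure. A polynomial on $\C$ is a polynomial in $z$ and $\bar z$, and its degree is the total degree.

\subsection{Relation to other works}
\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|l|c|}
\hline
Amplifier & Tones $N_c$ & Samples $M$ & Scenes & Reference\\ \hline
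Linear & $N$ & $K\log^2N$ & random support and phases & \cite{SE}\\
Linear & $N$ & $K^2\log N$ & all simultaneously & \cite{SE}\\ \hline
Hard limiter & $\log^3N$ & $K\log K\log N$ & any fixed scene (long pulse) & This paper\\
Hard limiter & $\log^3N$ & $K^2\log K\log N$ & all simultaneously & This paper\\
Any bounded & $K^\epsilon\log^3N$ & $K\log N$ & any fixed scene (long pulse) & This paper\\
Any bounded & $K^\epsilon\log^3N$ & $K^2\log N$ & all simultaneously & This paper\\ \hline
\end{tabular}
\caption{Sufficient conditions for multifrequency chirps, up to constant factors.}
\label{tab}
\end{table}

Table~\ref{tab} compares our conditions with those of \cite{SE}, the closest earlier work. The conclusions differ in kind: \cite{SE} proves support recovery by the LASSO and a restricted isometry property, while we prove exact noiseless recovery and $\ell_2$ error bounds. Sugavanam, Baskar and Ertin \cite{SBE} extended the linear scheme to multiple antennas, again for sufficiently many tones. Theorem~\ref{thm:linear} below shows that no better analysis or choice of tones can bring the linear scheme of \cite{SE} to the last four rows of the table. For noise waveforms, Krahmer, Mendelson and Rauhut \cite{KMR} obtain uniform recovery from $O(K\log^2K\log^2N)$ samples, using $N$ random parameters.

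The spectrum of clipped Gaussian signals and its expansion in orthogonal polynomials are classical \cite{VVM,Blachman}. Recent work on sensing studies how amplifier distortion changes ambiguity functions \cite{Gourar}. Dong and Akan \cite{DA} point out that a monostatic receiver knows its own distortion, and that spectral regrowth partly offsets the loss of power in the Cram\'er--Rao bound for one target. Hague \cite{Hague} obtains a constant envelope by placing several tones in the phase of the waveform. We know of no earlier sparse recovery guarantee that relies on transmitter intermodulation.

Recovery of a fixed vector with little randomness was studied by H\"ugel, Rauhut and Strohmer \cite{HRS} and by Clum and Mixon \cite{CM}. The latter construct partial Fourier matrices with $K\,\mathrm{polylog}\,N$ rows from $K^\epsilon\,\mathrm{polylog}\,N$ random bits. Our hard-limited matrix depends on $O(\log^3N)$ random scalars.

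Several ideas in the proofs are borrowed. Building a dual certificate from a Neumann series and bounding its terms by moments is due to Cand\`es, Romberg and Tao \cite{CRT}. Correlating against a dictionary other than the sensing matrix appears in Schnass and Vandergheynst \cite{SV}. That the high-degree part of a nonlinearity acts like independent noise is familiar from random feature models \cite{GMMM}. We control the dependence between samples with the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}, and the converse for linear amplifiers uses Dolph's window \cite{Dolph}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:example} treats an extended target and gives the converses. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists open questions.

\section{Signal model and problem statement}\label{sec:model}
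\subsection{Amplified multi-frequency chirp model}
Let the tones lie on a grid of spacing $B/Q$. Draw $f_1,\dots,f_{N_c}$ uniformly from $[Q]$ and weights $c_1,\dots,c_{N_c}$ from $\mathcal{CN}(0,1)$, all independently, and put
\begin{equation}\label{eq:z}
z(a)=\frac1{\sqrt{N_c}}\sum_{l=1}^{N_c}c_l\,e(f_la/Q).
\end{equation}
The amplifier input is $z(Bt)\exp(j\pi\beta t^2/\tau)$, where $\tau$ is the pulse duration. A memoryless bandpass amplifier is a map $\Psi:\C\to\C$ that commutes with rotations, so its output is $\Psi(z(Bt))\exp(j\pi\beta t^2/\tau)$. The \emph{linear amplifier} is $\Psi(z)=z$. The \emph{hard limiter} is $\Psi(z)=z/\abs z$, with $\Psi(0)=0$.

A target in bin $m$ delays the pulse by $m/B$. The receiver removes the chirp and samples at times $k\tau/M$. Put $p=\tau/t_u$ and $P=pN/M$, so that $P$ is the sampling period measured in delay bins. As in \cite{SE}, we ignore pulse edges and absorb a known phase into each scattering coefficient. The samples are then $\mbf y=\A\mbf x+\mbf w$, where $\mbf w$ is noise, $\A=\A[\Psi]$, and
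\begin{equation}\label{eq:A}
\A[\Psi]_{k,m}=\frac1{\sqrt M}\,e(-km/N)\,\Psi\big(z(Pk-m)\big),\qquad k\in[M],\ m\in[N].
\end{equation}
We assume throughout that
\begin{equation}\label{eq:geom}
Q\ge N,\qquad P\text{ is an integer of additive order }M\text{ modulo }Q.
\end{equation}
Two configurations satisfy \eqref{eq:geom}.
\begin{enumerate}
\item \emph{Periodic:} $Q=N$, $M$ divides $N$, and $p$ is an integer coprime to $M$. For the linear amplifier, \eqref{eq:A} is then the matrix of \cite{SE}, except that our tones are drawn with replacement and carry Gaussian weights in place of random signs or phases.
\item \emph{Long pulse:} $P$ is an integer, $p\ge M$, and $Q=PM$, so that the tone spacing is $1/\tau$. The value $p=M+1$ suggested in \cite{SE} is long enough.
\end{enumerate}
We call $Pk-m\in\Z_Q$ the \emph{site} of the entry $(k,m)$. By \eqref{eq:geom}, the sites within one row are distinct, and so are those within one column. Two columns have a site in common only if their indices are congruent modulo $Q/M$.

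\subsection{Target model}
The scene $\mbf x\in\C^N$ is deterministic, with no assumption on its phases or on the separation of its targets. For $S\subset[N]$, let $J(S)$ be the largest number of elements of $S$ in one residue class modulo $Q/M$. For a long pulse $Q/M=P\ge N$, so $J(S)=1$ for every nonempty $S$. In every configuration $J(S)=1$ if $S$ consists of at most $N/M$ adjacent bins.

\subsection{Problem statement}
The receiver knows $\A$ and a bound $\eta\ge\norm{\mbf w}_2$, and computes
\begin{equation}\label{eq:bp}
\hat{\mbf x}\in\arg\min\{\norm{\mbf x'}_1:\ \norm{\A\mbf x'-\mbf y}_2\le\eta\}.
\end{equation}
We ask how many tones and samples make \eqref{eq:bp} accurate. To compare amplifiers independently of the decoder, we also use the \emph{noise gain}
\[
\Gamma(S)=\frac1{\abs S}\operatorname{tr}\big((\A_S^*\A_S)^{-1}\big),
\]
with $\Gamma(S)=\infty$ if the inverse does not exist. In white Gaussian noise of variance $\sigma^2$, least squares on the known support $S$ has mean squared error $\sigma^2\Gamma(S)$ per target. Least squares is minimax over scenes supported on $S$, so a lower bound on $\Gamma(S)$ applies to every decoder.

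\section{Recovery guarantees}\label{sec:main}
The analysis correlates $\A$ with a second matrix $\A[\psi]$, where $\psi$ contains no intermodulation products of low order. This matrix is used only in the proofs. Let $r\ge1$ be an integer and $b\ge1$. We say that $\Psi$ is \emph{$(r,b)$-nonlinear} if $\abs\Psi\le b$ and there is a function $\psi$ with $\E\,\overline{\Psi(\zeta)}\psi(\zeta)=1$ such that
\begin{equation}\label{eq:psi}
\abs\psi\le br,\qquad \int\abs\psi\le b,\qquad \E\,q(\zeta)\psi(\zeta)=0\ \text{ for all polynomials $q$ of degree}<2r.
\end{equation}

\begin{lemma}\label{lem:dual}
(a) There is an absolute constant $b_0$ such that the hard limiter is $(r,b_0)$-nonlinear for every $r$.
(b) If $\Psi$ is bounded and not almost everywhere constant, then for every $r$ it is $(r,b)$-nonlinear for some $b=b(\Psi,r)$.
\end{lemma}

Given the frequencies, $z$ is a circular Gaussian process with covariance $\E\,z(a)\overline{z(a')}=R(a-a')$, where $R(d)=N_c^{-1}\sum_le(f_ld/Q)$. We need only one property of the frequencies.

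\begin{lemma}\label{lem:tones}
With probability at least $1-16N^{-8}$, all pairs of distinct sites $a,a'$ satisfy
\begin{equation}\label{eq:mu}
\abs{R(a-a')}\le\mu:=\sqrt{40\log N/N_c}.
\end{equation}
\end{lemma}

The next lemma is the main estimate. Its bound involves the number of tones only through $\rho$, and $K$ multiplies $(2\rho)^{2r}$ but not $\rho$.

\begin{lemma}\label{lem:moment}
Let $\psi$ satisfy \eqref{eq:psi} and let $\abs\Phi\le b$. Put
\[
\kappa=\E\,\overline{\Phi(\zeta)}\psi(\zeta),\qquad \mbf H=\kappa\I-\A[\Phi]^*\A[\psi].
\]
Fix frequencies satisfying \eqref{eq:mu}, a set $S$ of size $K$, an index $m\in[N]$, a vector $\mbf s$ with $\norm{\mbf s}_\infty\le1$, and integers $t,h\ge1$. Let $n=2ht$. Suppose that $\sqrt{2n\mu}\le\rho\le1/2$ and $\omega:=nrKJ(S)/M\le1$. Then the expectation over the weights satisfies
\begin{equation}\label{eq:moment}
\E\,\big|\big((\mbf H\bPi_S)^t\mbf s\big)_m\big|^{2h}\le\theta^n,\qquad
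\theta=16b^2\big(\sqrt\omega+K(2\rho)^{2r}+\rho\big).
\end{equation}
If $t=1$ and $m\notin S$, the last term $\rho$ in $\theta$ may be omitted.
\end{lemma}

In the following two theorems $C$ depends only on $b$.

\begin{theorem}\label{thm:fixed}
Let $\Psi$ be $(r,b)$-nonlinear. Fix $\mbf x\in\C^N$ and a set $S$ of size $K\ge1$, and suppose that
\begin{equation}\label{eq:cond}
N_c\ge CK^{2/r}\log^3N,\qquad M\ge CrKJ(S)\log N.
\end{equation}
With probability at least $1-N^{-5}$, we have $\Gamma(S)\le4b^2r$, and for all $\norm{\mbf w}_2\le\eta$ every solution of \eqref{eq:bp} satisfies
\begin{equation}\label{eq:err}
\norm{\hat{\mbf x}-\mbf x}_2\le4\norm{\mbf x_{S^c}}_1+11b\sqrt{rK}\,\eta.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:unif}
Let $\Psi$ be $(r,b)$-nonlinear, $N_c\ge CK^{2/r}\log^3N$ and $M\ge CrK^2\log N$. With probability at least $1-N^{-5}$, for all $\mbf x\in\C^N$ and all $\norm{\mbf w}_2\le\eta$, every solution of \eqref{eq:bp} satisfies
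\[
\norm{\hat{\mbf x}-\mbf x}_2\le C\Big(K^{-1/2}\min_{\abs S\le K}\norm{\mbf x_{S^c}}_1+\sqrt r\,\eta\Big).
\]
\end{theorem}

Take $r=\lceil\log 2K\rceil$ in Lemma~\ref{lem:dual}(a), so that $K^{2/r}<8$, or $r=\lceil2/\epsilon\rceil$ in Lemma~\ref{lem:dual}(b). The theorems then give the last four rows of Table~\ref{tab}. We record the case of a fixed scene.

\begin{corollary}\label{cor}
For a long pulse, any fixed $K$-sparse scene is recovered by \eqref{eq:bp} with probability at least $1-N^{-5}$, exactly without noise and with the error \eqref{eq:err} in noise, in each of the following cases.
\begin{enumerate}
\item $\Psi$ is the hard limiter, $N_c\ge C\log^3N$ and $M\ge CK\log(2K)\log N$, where $C$ is absolute.
\item $\Psi$ is bounded and not almost everywhere constant, $N_c\ge CK^\epsilon\log^3N$ and $M\ge CK\log N$, where $\epsilon>0$ and $C=C(\Psi,\epsilon)$.
\end{enumerate}
\end{corollary}

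\subsection*{Discussion}
The first case of Corollary~\ref{cor} needs no more samples, in order of magnitude, than the guarantee of \cite{SE} for random scenes. It covers arbitrary scenes, has peak-to-average power ratio one, and replaces a number of tones proportional to $N$ by $O(\log^3N)$. The second case shows that the effect does not depend on the discontinuity of the limiter. A smooth saturation curve also produces it, although the constant may be large for a nearly linear amplifier.

The model assumes on-grid targets and a known memoryless characteristic $\Psi$. It also assumes that the intermodulation products, some of which lie outside $[0,B]$, are radiated and received without filtering. The extra bandwidth alone does not explain the gain, since Theorem~\ref{thm:linear} allows a linear transmitter to place its tones anywhere. In the periodic configuration Theorem~\ref{thm:fixed} retains the factor $J(S)$, while Theorem~\ref{thm:unif} and the next section apply unchanged.

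\section{Example: an extended target}\label{sec:example}
Let $S=[K]$, which describes one object occupying $K$ adjacent bins. We first show that linear amplification fails for every choice of tones.

\begin{theorem}\label{thm:linear}
Let $\Psi(z)=z$ and $N_c\le N/(2M)$. For arbitrary real frequencies $f_l$ and arbitrary weights with $\sum_l\abs{c_l}^2\le N_c$,
\[
\Gamma([K])\ge\frac1{4K^2N_c}\exp\Big(\frac{\pi(K-1)}{2N_c}\Big).
\]
\end{theorem}

A linear transmitter of unit power therefore needs $\Omega(\min\{K/\log K,\,N/M\})$ tones just to keep the noise gain polynomial in $K$. The hard limiter also transmits unit power, and its noise gain can be determined up to constants.

\begin{theorem}\label{thm:sharp}
Let $\Psi$ be the hard limiter, $N_c\ge2$, $2\le K\le N/M$, and $\lambda=1+\log K/\log N_c$. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\Gamma([K])\ge\epsilon\lambda/60 .
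\]
If $N_c\ge C\log^4N$ and $M\ge C\lambda K\log N$, then $\Gamma([K])\le C\lambda$ with probability at least $1-N^{-5}$. Here $C$ is absolute.
\end{theorem}

For instance, let $K$ be of order $N^{1/3}$ and let $M$ be a large multiple of $K\log^2N$. A linear transmitter needs $\Omega(N^{1/3}/\log N)$ tones for a polynomial noise gain. With $C\log^4N$ tones its noise gain is $\exp(\Omega(N^{1/3}/\log^4N))$. Passing that many random tones through a hard limiter reduces it to order $\log N/\log\log N$.

\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:dual}]
(a) Let $L_n^{(\alpha)}$ denote the Laguerre polynomials, whose properties are collected in Lemma~\ref{lem:lag}. Define
\[
g(u)=\sum_{i_1,i_2,i_3=1}^rL^{(1)}_{r+i_1+i_2+i_3}(u),\qquad
\psi_0(z)=z\exp(-\abs z^2)\,g(2\abs z^2).
\]
By rotation invariance, $\E\,\zeta^d\bar\zeta^{d'}\psi_0(\zeta)=0$ unless $d'=d+1$. In that case it equals $\int_0^\infty u^{d+1}e^{-2u}g(2u)\,du$, which vanishes for $d<r$ by orthogonality. Thus $\psi_0$ satisfies the last condition in \eqref{eq:psi}.

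The $r^3$ degrees occurring in $g$ are at most $4r$. By \eqref{eq:lagint}, for an absolute $c>0$,
\[
\kappa_0:=\E\,\overline{\Psi(\zeta)}\psi_0(\zeta)=2^{-3/2}\int_0^\infty u^{1/2}e^{-u}g(u)\,du\ge c\,r^{5/2}.
\]
Telescoping three times with $L_n^{(\alpha)}=L_n^{(\alpha+1)}-L_{n-1}^{(\alpha+1)}$ gives
$g=L^{(4)}_{4r}-3L^{(4)}_{3r}+3L^{(4)}_{2r}-L^{(4)}_r$.
Hence \eqref{eq:lagbd} yields
\[
\abs{\psi_0(z)}\le C\abs z\min\{r^4,\ r^2\abs z^{-4}\}.
\]
Splitting at $\abs z=r^{-1/2}$, we get $\abs{\psi_0}\le Cr^{7/2}$ and $\int\abs{\psi_0}\le C'r^{5/2}$. So $\psi=\psi_0/\kappa_0$ has the required properties.

(b) There is a disc $D$ centered at zero on which $\Psi$ does not agree almost everywhere with a polynomial of degree less than $2r$. Otherwise the polynomials for different discs would coincide, and $\Psi$ would be a bounded polynomial, hence a constant. Let $q$ be the orthogonal projection of $\Psi$ onto these polynomials for the Gaussian measure restricted to $D$, and put $\psi_0=(\Psi-q)1_D$. This function is bounded, integrable and orthogonal to the polynomials of degree less than $2r$. Moreover $\E\,\overline{\Psi(\zeta)}\psi_0(\zeta)=\norm{\psi_0}_2^2>0$. Take $\psi=\psi_0/\norm{\psi_0}_2^2$.
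\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tones}]
For $d\ne0$ in $\Z_Q$, the variables $e(f_ld/Q)$ are independent and have mean zero. Hoeffding's inequality for their real and imaginary parts gives $\Pr(\abs{R(d)}>\mu)\le4\exp(-N_c\mu^2/4)=4N^{-10}$. There are at most $4MN\le4N^2$ differences of sites.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:moment}]
\emph{Expansion.} We have $H_{m',m''}=-M^{-1}\sum_kX(m',k,m'')$, where
\[
X(m',k,m'')=e\big(k(m'-m'')/N\big)\,\overline{\Phi(z(Pk-m'))}\,\psi(z(Pk-m''))-\kappa\,1_{m'=m''}.
\]
Expanding the power in \eqref{eq:moment} produces $2h$ paths of $t$ steps, each starting at $m$. Number the steps $i=1,\dots,n$, path after path. A \emph{labeling} assigns to each step a row $k_i\in[M]$ and a column $m_i\in S$. Let $m_i^-=m$ if $i$ begins a path, and $m_i^-=m_{i-1}$ otherwise. Since $\norm{\mbf s}_\infty\le1$, the moment is at most
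\begin{equation}\label{eq:expand}
M^{-n}\sum_{\text{labelings}}\Big|\E\prod_{i=1}^nX_i\Big|,
\end{equation}
where $X_i$ is $X(m_i^-,k_i,m_i)$ on the first $h$ paths and its conjugate on the others.

The \emph{ends} of step $i$ are its head, the site $Pk_i-m_i$, and its tail, the site $Pk_i-m_i^-$. They coincide exactly when $m_i=m_i^-$, and we then call the step a \emph{loop}. Join two steps when they have an end in common. The \emph{root} of a connected component of this graph is its step of largest number. Give each step one of five roles.
\begin{enumerate}
\item A root whose head is also an end of another step. Choose one such step as its \emph{partner}. The partner is in the same component, so it has a smaller number.
\item A partner.
\item A step that is neither a root nor a partner.
\item A root that is not a loop and whose head is an end of no other step.
\item A root that is a loop and whose head is an end of no other step.
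\end{enumerate}

\emph{The size of one term.} Up to a constant of modulus one, $\prod_iX_i=\prod_aF_a(z(a))$, where $a$ runs over at most $2n$ distinct sites. Up to conjugation, a loop contributes the factor $\bar\Phi\psi-\kappa$ at its site. Any other step contributes $\bar\Phi$ at its tail and $\psi$ at its head. By \eqref{eq:mu}, the covariance matrix $\bSig$ of these values $z(a)$ satisfies $\norm{\bSig-\I}_{op}\le2n\mu\le\rho^2$. Lemma~\ref{lem:gauss} therefore bounds the expectation by $\prod_a\norm{U_\rho F_a}_2$.

Note that $\abs\kappa\le b^2$. For any bounded $G$, \eqref{eq:star} and the triangle inequality give
\[
\norm{U_\rho G}_2\le\norm G_\infty,\qquad
\norm{U_\rho(\psi G)}_2\le b\norm G_\infty,\qquad
\norm{U_\rho((\bar\Phi\psi-\kappa)G)}_2\le2b^2\norm G_\infty.
\]
Different roots have different heads. Use the second or third bound at the head of each root, with $G$ the product of the other factors at that site, and use the first bound at all other sites. Then each root costs at most $2b^2$ and each other step at most $2b^2r$.

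In role 4 the function at the head is $\psi$ alone, so \eqref{eq:star} gives a further factor $(2\rho)^{2r}$. In role 5 it is $\bar\Phi\psi-\kappa$ alone, which has mean zero and gives a further factor $2\rho$. The resulting costs form the last column below.
\[
\begin{array}{c|ccc|c}
\text{role}&\text{links}&\text{columns}&\text{rows}&\text{cost}/2b^2\\ \hline
1&1&J(S)&M&1\\
2,3&4n&K&1&r\\
4&1&K&M&(2\rho)^{2r}\\
5&1&1&M&2\rho
\end{array}
\]

\emph{The number of terms.} Fix the roles of all steps. We show that the middle three columns bound the number of choices per step.

Each component has a spanning tree, rooted at its root, in which the partner, if any, is attached to the head of the root. For each non-root step record its \emph{link}, namely its parent and which end of the step equals which end of the parent. There are at most $4n$ possibilities. The links identify the partner of each step of role 1 as its only child of role 2.

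Next choose the columns in the order $i=1,\dots,n$. In role 5, $m_i=m_i^-$ is determined. In role 1, with partner $i'<i$, the column $m_i$ is congruent modulo $Q/M$ to $m_{i'}$ or to $m_{i'}^-$, as specified by the link. That index is already known, so there are at most $J(S)$ choices. In the other roles there are at most $K$.

Finally choose the row of each root. Since the sites within a column are distinct, the row of a parent and the link determine the row of the child. All other rows are therefore fixed.

\emph{Summation.} Multiplying across each line of the table and dividing by $M$ gives, for roles 1 to 5,
\[
J(S),\qquad \frac{4\omega}{J(S)},\qquad \frac{4\omega}{J(S)},\qquad K(2\rho)^{2r},\qquad 2\rho.
\]
Roles 1 and 2 occur equally often, so we may replace both of their factors by the geometric mean $2\sqrt\omega$. Summing over all assignments of roles bounds \eqref{eq:expand} by
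\[
\big[2b^2\big(4\sqrt\omega+4\omega+K(2\rho)^{2r}+2\rho\big)\big]^n\le\theta^n.
\]
If $t=1$ and $m\notin S$, there are no loops and role 5 does not occur.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Condition on frequencies satisfying \eqref{eq:mu}. Put $t_0=\lceil5\log N\rceil$ and $\rho=\sqrt{8t_0\mu}$. Given $\delta\in(0,1)$, the first condition in \eqref{eq:cond} with $C$ large gives $(2\rho)^2\le\delta K^{-1/r}$. Hence
\begin{equation}\label{eq:rho}
\rho\le\sqrt\delta/2,\qquad K(2\rho)^{2r}\le\delta.
\end{equation}
Let $\V=\A[\psi]$. We apply Lemma~\ref{lem:moment} with $\Phi=\Psi$ and with $\Phi=\psi/r$, that is, to the matrices
\[
\mbf H=\I-\A^*\V,\qquad \tilde{\mbf H}=\tilde\kappa\I-r^{-1}\V^*\V,\qquad\text{where }0\le\tilde\kappa\le b^2.
\]
Write $\bPi=\bPi_S$ and $\W=\mbf H\bPi$. Let $s_m=x_m/\abs{x_m}$ when $m\in S$ and $x_m\neq0$, and $s_m=0$ otherwise.

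\emph{Powers of $\W$.} For $1\le t\le t_0$ take $h=\lceil t_0/t\rceil$, so that $2t_0\le n\le4t_0$. By \eqref{eq:cond} and \eqref{eq:rho}, we can choose $C$ so that $\theta\le1/30$. Markov's inequality gives
\[
\Pr\big(\abs{(\W^t\mbf s)_m}>10^{-t}\big)\le3^{-n}\le N^{-10}.
\]
The squared $\ell_2$ norm of row $m$ of $\W^t$ is the average of $\abs{(\W^t\mbf s')_m}^2$ over $\mbf s'\in\{\pm1\}^N$. By Jensen's inequality this norm obeys the same moment bound, and hence the same tail bound. The same holds for $\tilde{\mbf H}$. Outside an event of probability $3Nt_0N^{-10}\le9N^{-8}$, we thus have
\begin{equation}\label{eq:good}
\norm{\W^t\mbf s}_\infty,\quad \norm{\W^t}_{2\to\infty},\quad \norm{(\tilde{\mbf H}\bPi)^t}_{2\to\infty}\ \le\ 10^{-t}\qquad(1\le t\le t_0).
\end{equation}
With Lemma~\ref{lem:tones}, the total failure probability is at most $25N^{-8}\le N^{-5}$.

By \eqref{eq:good}, $\norm{\W^{t_0}}_{\infty\to\infty}\le\sqrt N\,10^{-t_0}\le5^{-t_0}$. Dividing $t$ by $t_0$ with remainder shows that
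\begin{equation}\label{eq:all}
\norm{\W^t\mbf s}_\infty\le5^{-t},\qquad\norm{\W^t}_{2\to\infty}\le5^{-t}\qquad\text{for all }t\ge0.
\end{equation}
Also $\norm{(\bPi\tilde{\mbf H}\bPi)^{t_0}}_F\le\sqrt N\,10^{-t_0}\le1$. The matrix $\bPi\tilde{\mbf H}\bPi$ is Hermitian, so its operator norm is at most one. It follows that $\norm{\V\bPi}_{op}^2\le2b^2r$.

\emph{The certificate.} Put
\[
\mbf G=\sum_{t\ge0}\W^t=(\I-\W)^{-1},\qquad \mbf Y=\V\bPi\mbf G\bPi,\qquad \mbf F=(\I-\bPi)\sum_{t\ge1}\W^t.
\]
Since $\A^*\V\bPi=(\I-\W)-(\I-\bPi)$ and $\W\bPi=\W$, we have
\begin{equation}\label{eq:cert}
\A^*\mbf Y=\bPi-\mbf F.
\end{equation}
The rows of $\mbf F$ indexed by $S$ vanish, and \eqref{eq:all} gives
\[
\norm{\mbf{Fs}}_\infty,\ \norm{\mbf F}_{2\to\infty}\le\tfrac14,\qquad
\norm{\mbf{Ys}}_2,\ \norm{\mbf Y}_F\le\tfrac54\sqrt K\,\norm{\V\bPi}_{op}\le\Lambda:=2b\sqrt{rK}.
\]
By \eqref{eq:cert}, $\mbf Y_S^*$ is a left inverse of $\A_S$. The pseudoinverse has the smallest Frobenius norm among left inverses, so $\Gamma(S)\le\Lambda^2/K=4b^2r$.

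\emph{Recovery.} Let $\mbf v=\hat{\mbf x}-\mbf x$, so that $\norm{\A\mbf v}_2\le2\eta$. By minimality,
\[
\norm{\mbf x}_1\ge\norm{\mbf x+\mbf v}_1\ge\norm{\mbf x_S}_1+\operatorname{Re}\mbf s^*\mbf v+\norm{\mbf v_{S^c}}_1-\norm{\mbf x_{S^c}}_1.
\]
From $\mbf s=\A^*\mbf{Ys}+\mbf{Fs}$ we get $\abs{\mbf s^*\mbf v}\le2\Lambda\eta+\frac14\norm{\mbf v_{S^c}}_1$. Therefore $\norm{\mbf v_{S^c}}_1\le\frac83(\norm{\mbf x_{S^c}}_1+\Lambda\eta)$. The adjoint of \eqref{eq:cert} gives $\mbf v_S=\mbf Y^*\A\mbf v+\mbf F^*\mbf v$, so $\norm{\mbf v_S}_2\le2\Lambda\eta+\frac14\norm{\mbf v_{S^c}}_1$. Together these yield $\norm{\mbf v}_2\le\frac{10}3\norm{\mbf x_{S^c}}_1+\frac{16}3\Lambda\eta$, which implies \eqref{eq:err}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unif}]
Condition on \eqref{eq:mu} and keep $t_0,\rho,\V,\mbf H,\tilde{\mbf H}$ from the preceding proof, so that \eqref{eq:rho} holds. Apply Lemma~\ref{lem:moment} to a singleton $\{m'\}$, with $t=1$ and $h=t_0$. For $C$ large it gives $\theta\le1/30$ when $m=m'$. When $m\ne m'$ it gives
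\[
\theta=16b^2\big(\sqrt{2t_0r/M}+(2\rho)^{2r}\big)\le\frac1{30K}.
\]
Outside an event of probability $2N^{-8}$, the diagonal entries of $\mbf H$ and $\tilde{\mbf H}$ therefore have modulus at most $1/10$, and the other entries at most $1/(10K)$. The total failure probability is at most $18N^{-8}\le N^{-5}$.

For every $S$ with $\abs S\le K$, the matrices $\bPi_S\mbf H\bPi_S$ and $\bPi_S\tilde{\mbf H}\bPi_S$ then have operator norm at most $1/5$, by their row and column sums. In particular $\norm{\V\bPi_S}_{op}^2\le2b^2r$. For any $\mbf v$, the identity $\mbf v=\V^*\A\mbf v+\mbf H^*\mbf v$ gives
\[
\norm{\mbf v_S}_2\le b\sqrt{2r}\,\norm{\A\mbf v}_2+\frac15\norm{\mbf v_S}_2+\frac1{10\sqrt K}\norm{\mbf v_{S^c}}_1 .
\]
After rearranging, Lemma~\ref{lem:nsp} applies with $\gamma=2b\sqrt r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
For $\mbf x$ supported on $[K]$, put $X(\nu)=\sum_mx_me(-m\nu)$. With $\alpha_l=f_l/Q$,
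\[
(\A\mbf x)_k=\frac1{\sqrt{MN_c}}\sum_lc_l\,e(\alpha_lPk)\,X(\alpha_l+k/N).
\]
The $N_c$ arcs $[\alpha_l,\alpha_l+M/N]$ cover at most half of $\mathbb R/\Z$. Their complement therefore contains an open arc of length $1/(2N_c)$, with some center $\nu_0$. Let $\phi=\pi/(4N_c)$ and let $T_{K-1}$ be the Chebyshev polynomial. Choose $\mbf x$ so that
\[
X(\nu_0+\nu)=e\big(-(K-1)\nu/2\big)\,T_{K-1}\big(\cos(\pi\nu)/\cos\phi\big),
\]
which is possible by the degree and parity of $T_{K-1}$. Outside the open arc $\abs X\le1$, so $\norm{\A\mbf x}_2^2\le N_c$. Since $1/\cos\phi\ge\cosh\phi$,
\[
\sqrt K\,\norm{\mbf x}_2\ge X(\nu_0)\ge\cosh((K-1)\phi)\ge\tfrac12\exp((K-1)\phi).
\]
The smallest eigenvalue of $\A_{[K]}^*\A_{[K]}$ is thus at most $4KN_c\exp(-2(K-1)\phi)$, and the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
For the upper bound take $r=\lceil8\log K/\log N_c\rceil\le8\lambda$, so that $K^{2/r}\le N_c^{1/4}$. Since $J([K])=1$, the hypotheses imply \eqref{eq:cond}. Now use Lemma~\ref{lem:dual}(a) and Theorem~\ref{thm:fixed}.

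For the lower bound take $r=\lfloor\log K/(7\log N_c)\rfloor$, so that $\lambda\le15\max\{r,1\}$. The columns of $\A$ have norm at most one, so $\Gamma([K])\ge1$. This settles the case $r=0$. For $r\ge1$ we approximate $\A_{[K]}$ by a matrix of rank at most $K/2$.

The functions $zL_n^{(1)}(\abs z^2)/\sqrt{n+1}$ form an orthonormal basis of the square integrable functions of the form $zF(\abs z^2)$. By \eqref{eq:lagint}, the squared $n$th coefficient of $\Psi$ is at most $1/(4n(n+1))$ for $n\ge1$. The partial sum $\Psi_r$ over $n<r$ therefore satisfies $\norm{\Psi-\Psi_r}_2^2\le1/(4r)$. It is a linear combination of $z\abs z^{2n}$ with $n<r$. So $a\mapsto\Psi_r(z(a))$ is a sum of at most $\sum_{n<r}N_c^{2n+1}\le N_c^{2r}$ exponentials, and the matrix with entries $\Psi_r(z(Pk-m))$ has rank at most $N_c^{2r}$.

Let $\tilde k$ be $k$ rounded down to a multiple of $M/(13r)$, and define
\[
A'_{k,m}=M^{-1/2}e(-\tilde km/N)\,\Psi_r(z(Pk-m)),\qquad k\in[M],\ m\in[K].
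\]
As $\tilde k$ takes at most $13r$ values, $\operatorname{rank}\A'\le13rN_c^{2r}\le N_c^{7r}/2\le K/2$. Since $KM\le N$, rounding changes $e(-km/N)$ by at most $2\pi/(13r)\le1/(2\sqrt r)$. Each $z(a)$ is distributed as $\zeta$, so each entry of $\A_{[K]}-\A'$ has mean square at most $1/(rM)$. By Markov's inequality, with probability at least $1-\epsilon$,
\[
\norm{\A_{[K]}-\A'}_F^2\le\frac K{\epsilon r}.
\]
By the Eckart--Young theorem, the $\lceil K/2\rceil$ smallest eigenvalues of $\A_{[K]}^*\A_{[K]}$ then have sum at most $K/(\epsilon r)$. By the Cauchy--Schwarz inequality their reciprocals have sum at least $\epsilon rK/4$. Hence $\Gamma([K])\ge\epsilon r/4\ge\epsilon\lambda/60$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
Saturation turns a chirp with few tones into one with many, and the stretch processor can use them. With a long pulse, a hard limiter and $O(\log^3N)$ tones give stable recovery of any fixed scene from a number of samples nearly linear in its sparsity. Linear amplification cannot do this. On an extended target the limiter has noise gain of order $1+\log K/\log N_c$.

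Three questions remain open. Our proof uses Gaussian weights through Lemma~\ref{lem:gauss} and does not cover weights of equal modulus. We do not know whether the factor $J(S)$ is needed in the periodic configuration. It would also be useful to know how much of the gain survives a bandpass filter placed after the amplifier.

\appendix[Some Useful Lemmas]
For $0\le\rho\le1$, the Ornstein--Uhlenbeck operator is $U_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}\,\zeta)$. It multiplies the Hermite component of $f$ of degree $d$ by $\rho^d$.

\begin{lemma}\label{lem:gauss}
Let $0<\rho\le1/2$. Let $(z_1,\dots,z_q)$ be a centered circular Gaussian vector whose covariance $\bSig$ has unit diagonal and satisfies $\norm{\bSig-\I}_{op}\le\rho^2$. Then for bounded functions $F_i$,
\[
\Big|\E\prod_iF_i(z_i)\Big|\le\prod_i\norm{U_\rho F_i}_2.
\]
If $F$ is bounded and orthogonal to the polynomials of degree less than $d$, where $d\ge0$, then
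\begin{equation}\label{eq:star}
\norm{U_\rho F}_2\le(2\rho)^d\norm{U_{1/2}F}_2,\qquad
\norm{U_{1/2}F}_2\le\min\Big\{\norm F_\infty,\ \int\abs F\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use \cite[Theorem 1(i)]{CDP} with all exponents equal to two. It states that if real centered jointly Gaussian vectors $Z_i$ have joint covariance at most twice its block diagonal part, then $\E\prod_iG_i(Z_i)\le\prod_i(\E\,G_i(Z_i)^2)^{1/2}$ for nonnegative $G_i$.

The matrix $\bSig'=\I+\rho^{-2}(\bSig-\I)$ has unit diagonal and $0\preceq\bSig'\preceq2\I$. Let $\mbf z'\sim\mathcal{CN}(0,\bSig')$ and $\boldsymbol\zeta\sim\mathcal{CN}(0,\I)$ be independent. Then $\rho\mbf z'+\sqrt{1-\rho^2}\,\boldsymbol\zeta$ has covariance $\bSig$. Conditioning on $\mbf z'$ gives $\E\prod_iF_i(z_i)=\E\prod_iU_\rho F_i(z_i')$. Apply the cited inequality with $Z_i=z_i'\in\mathbb R^2$ and $G_i=\abs{U_\rho F_i}$.

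The first bound in \eqref{eq:star} follows from the Hermite expansion. The second holds because $U_{1/2}F(z)$ is the integral of $F$ against a probability density bounded by $4/(3\pi)<1$.
\end{IEEEproof}

\begin{lemma}\label{lem:lag}
The polynomials $L_n^{(1)}/\sqrt{n+1}$ form an orthonormal basis of $L^2(ue^{-u}du)$ on $(0,\infty)$, and $L_n^{(\alpha)}=L_n^{(\alpha+1)}-L_{n-1}^{(\alpha+1)}$. For $n\ge1$ and $u>0$,
\begin{gather}
\int_0^\infty v^{1/2}e^{-v}L_n^{(1)}(v)\,dv=\frac{\sqrt\pi}2\,4^{-n}\binom{2n}n\in\Big[\frac{\sqrt\pi}{4\sqrt n},\ \frac1{2\sqrt n}\Big],\label{eq:lagint}\\
e^{-u/2}\abs{L_n^{(4)}(u)}\le\min\Big\{\binom{n+4}4,\ u^{-2}\sqrt{(n+4)!/n!}\Big\}.\label{eq:lagbd}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The first sentence and the first bound in \eqref{eq:lagbd} are classical \cite[Chapter 18]{DLMF}. For \eqref{eq:lagint}, insert Rodrigues' formula $ve^{-v}L_n^{(1)}(v)=\frac1{n!}(v^{n+1}e^{-v})^{(n)}$ and integrate by parts $n$ times against $v^{-1/2}$. Then use $1/(2\sqrt n)\le4^{-n}\binom{2n}n\le1/\sqrt{\pi n}$. For the second bound in \eqref{eq:lagbd}, the quantity $\sqrt{n!/(n+4)!}\,u^2e^{-u/2}L_n^{(4)}(u)$ is a matrix entry of the unitary displacement operator in the Hermite basis \cite{CG}, so its modulus is at most one.
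\end{IEEEproof}

\begin{lemma}[{\cite[Theorem 4.22]{FR}, applied to $\gamma\A$}]\label{lem:nsp}
Suppose that $\norm{\mbf v_S}_2\le\norm{\mbf v_{S^c}}_1/(8\sqrt K)+\gamma\norm{\A\mbf v}_2$ for all $\mbf v\in\C^N$ and all $\abs S\le K$. Then for all $\mbf x$ and all $\norm{\mbf w}_2\le\eta$, every solution of \eqref{eq:bp} satisfies
$\norm{\hat{\mbf x}-\mbf x}_2\le C(K^{-1/2}\min_{\abs S\le K}\norm{\mbf x_{S^c}}_1+\gamma\eta)$, where $C$ is absolute.
\end{lemma}

\end{document}
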